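# The Critical Learning Rate for Loss-Based Variational Bayes Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory says that variational and exact Gibbs predictives merge, and that the learning rate $w$ is asymptotically irrelevant to both. That theory assumes a uniform law of large numbers, or posterior concentration, and both can fail when the filter of an observation-driven model is not invertible on the whole parameter space. We determine what happens without these assumptions, for stationary ergodic data, general scoring rules and misspecified nonlinear models. There is a critical learning rate $w_\star$, equal to the smallest ratio of look-ahead information to score gained among stationary solutions of the filter. Below $w_\star$, the exact and variational predictives both merge with the best forecast in the model. Above it, in smooth models with non-degenerate noise, the exact posterior is inconsistent under every prior with a positive continuous density. The approximation can move the threshold. In a moving average model the exact, Gaussian and mean-field Gaussian posteriors have critical rates $w_\star$, $4w_\star/3$ and $3w_\star/2$. As a result, ordinary variational Bayes and exact Bayes predictions can fail to merge in a correctly specified model with three parameters.

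**Keywords:** Gibbs posteriors; variational inference; learning rate; observation-driven models; invertibility; proper scoring rules

## 1 Introduction

Loss-based Bayesian prediction replaces the log-likelihood with a scoring rule multiplied by a learning rate $w$ (Bissiri et al., 2016; Loaiza-Maya et al., 2021). Frazier et al. (2021) make this practical in large models by approximating the resulting Gibbs posterior variationally. They show that their Gibbs variational predictive (GVP) merges with the exact Gibbs predictive and with the best forecast in the model. They use $w=1$ in applications and leave the effect of $w$ open. McLatchie et al. (2025) later showed that, once the posterior is known to concentrate, $w$ has no first-order effect on prediction.

Concentration is usually derived from a uniform law of large numbers. In an observation-driven model this comes from invertibility: the recursion that produces the forecasts must forget its starting value at every parameter. In nonlinear models the invertible region depends on the unknown law of the data (Straumann and Mikosch, 2006). The established remedy is to confine an estimator to an estimated contraction region (Wintenberger, 2013; Blasques et al., 2018). Priors for score-driven models and recurrent networks are seldom confined in this way.

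Outside the invertible region, the recursion magnifies the fine digits of its parameters. Those digits can store information about the sample, so a fitted forecast can respond to an observation before it arrives. This raises the in-sample score by an amount proportional to the sample size. It also costs an amount of log prior mass proportional to the sample size. The learning rate sets the exchange rate between the two.

We compute this trade-off exactly. The Gibbs posterior maximizes $w$ times the expected score minus an information rate, over all stationary solutions of the recursion. This gives a formula for a critical rate $w_\star$. Below $w_\star$, merging holds with no smoothness or mixing conditions, and with invertibility only near the optimal parameter. Above $w_\star$, the exact posterior leaves that parameter. In a moving average model we also find the critical rates of two Gaussian variational families. Between the thresholds, the GVP can be right while the exact predictive is wrong, or wrong while the exact predictive is right.

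The closest earlier result is that of McGoff et al. (2022). They obtain a variational principle over joinings for Gibbs posteriors whose latent system is an autonomous shift of finite type with a Gibbs measure. McGoff and Nobel (2020) relate overfitting by dynamical models to their entropy. We borrow the use of joinings, but our state is driven by the data and we assume no hyperbolicity. Young (1990) gives related large deviation bounds for deterministic systems. Shalizi (2009) and Mildner (2026) give general sufficient conditions for concentration on the optimizers of a limiting criterion under dependence.

For independent data, safe learning rates are governed by the central condition (van Erven et al., 2015; Grünwald and van Ommen, 2017). Its conditional version gives a lower bound on $w_\star$ below. Bounding overfitting by the information in a posterior is also a standard idea (Zhang, 2006; Xu and Raginsky, 2017). Frazier et al. (2023) show that variational Bayes can be inconsistent in state space models, where the number of unknowns grows with the sample. Here it is fixed.

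Section 2 sets up the problem and Section 3 gives the general results. Section 4 solves the moving average model, Section 5 treats a recurrent network, and Section 6 concludes. Assumptions and proofs are in Appendix A.

## 2 Setup and Loss-Based Prediction

### 2.1 Preliminaries and Notation

Let $(Y_t)_{t\in\mathbb Z}$ be stationary and ergodic, with values in a Polish space and law $P_0$. We observe $Y_{1:n}$ and write $Y_{<t}$ for the infinite past. The predictive model has a static parameter $\vartheta$ in a compact rectangle $T\subset\mathbb R^p$ and a state $f_t\in\mathbb R^k$ satisfying
$$f_{t+1}=F(\vartheta,f_t,Y_t).$$
Put $x_t=(\vartheta,f_t)\in\mathcal X=T\times\mathbb R^k$, and write the recursion as $x_{t+1}=\Phi(x_t,Y_t)$.

The unknown is $\theta=x_1=(\vartheta,f_1)$, with prior $\Pi$. A fixed initial value corresponds to a prior that is degenerate in $f_1$. Each $x\in\mathcal X$ determines a forecast distribution $P_x$, and $P_\theta^{(n)}=P_{x_{n+1}(\theta)}$ is the forecast of $Y_{n+1}$.

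We write $\mathrm D$ for Kullback–Leibler divergence and $d_{\rm TV}$ for total variation distance. Constants $C,c>0$ may change from line to line.

### 2.2 Updating Based on Scoring Rules

Let $s(x,y)$ be the positively oriented, real-valued score of $P_x$ at $y$, and let $S_n(\theta)=\sum_{t=1}^n s(x_t(\theta),Y_t)$. The Gibbs posterior is
$$\mathrm d\Pi_n=Z_n^{-1}e^{wS_n}\,\mathrm d\Pi,\qquad Z_n=\int e^{wS_n}\,\mathrm d\Pi .$$
It maximizes the evidence lower bound
$$\mathcal L_n(Q)=w\int S_n\,\mathrm dQ-\mathrm D(Q\|\Pi),$$
and the maximum is $\log Z_n$. The variational posterior $\widehat Q_n$ is a measurable choice that maximizes $\mathcal L_n$, to within one, over a family $\mathcal Q$. The exact Gibbs predictive and the GVP are
$$P_\Pi^{(n)}=\int P_\theta^{(n)}\,\mathrm d\Pi_n,\qquad P_Q^{(n)}=\int P_\theta^{(n)}\,\mathrm d\widehat Q_n .$$

## 3 The Critical Learning Rate

### 3.1 Overview

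A *solution* is a stationary law $\mu$ of a process $(X_t,Y_t)_{t\in\mathbb Z}$ such that $Y\sim P_0$ and $X_{t+1}=\Phi(X_t,Y_t)$. Its expected score and its information rate are
$$S(\mu)=\mathbb E_\mu s(X_0,Y_0),\qquad I(\mu)=\mathbb E_\mu\,\mathrm D\big\{\mu(Y_0\in\cdot\mid X_{\le0},Y_{<0})\,\big\|\,P_0(Y_0\in\cdot\mid Y_{<0})\big\}. \tag{1}$$
The quantity $I(\mu)$ is the transfer entropy from the state to the data (Schreiber, 2000). It measures what the state reveals about the next observation beyond what the past reveals. We call $\mu$ *causal* if $I(\mu)=0$.

Let $\mu_\star$ be the causal solution with the highest expected score, $S_\star$. Write its state as $X_t^\star=(\vartheta_\star,f_t^\star)$. The best forecast in the model is then $P_\star^{(n)}=P_{X^\star_{n+1}}$.

**Definition 1.** The critical learning rate is
$$w_\star=\inf\left\{\frac{I(\mu)}{S(\mu)-S_\star}:\ \mu\text{ is a solution with }S(\mu)>S_\star\right\},$$
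where $\inf\emptyset=\infty$. Data-dependent distributions $Q_n$ are *consistent* if
$$\frac1n\sum_{t=1}^n\int\big(|x_t(\theta)-X_t^\star|\wedge1\big)\,\mathrm dQ_n(\theta)\to0\quad\text{in probability}.$$

Consistency includes concentration of $\vartheta$ at $\vartheta_\star$. The rate $w_\star$ depends on the model, the score and $P_0$, but not on the prior.

### 3.2 Accuracy of the Exact and Variational Predictives

**Theorem 1.** *Under Assumptions 1–3 in Appendix A, if $w<w_\star$ then $\widehat Q_n$ and $\Pi_n$ are consistent. If Assumption 4 also holds, then*
$$d_{\rm TV}\{P_Q^{(n)},P_\Pi^{(n)}\}\to0\quad\text{and}\quad d_{\rm TV}\{P_Q^{(n)},P_\star^{(n)}\}\to0$$
*in probability. The same holds for a sequence $w=w_n$ with $nw_n\to\infty$ and $\limsup_n w_n<w_\star$.*

The filter may be explosive or chaotic on most of the parameter space, and $S_n(\theta)/n$ need not converge there.

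The next result shows that $w_\star$ is the exact threshold. To pass from the posterior to the predictive, one must rule out that a mixture of other forecasts reproduces the best one. We use the following condition.

**(E)** Whenever $\int P_x\,\mathrm dR_j(x)\to P_{x^\circ}$ in total variation, $s(\cdot,y)\to s(x^\circ,y)$ in $R_j$-probability for every $y$.

For example, (E) holds for volatility forecasts $P_x=N(0,e^f)$, by the continuity theorem for Laplace transforms.

**Theorem 2.** *Under Assumptions 1–3 and 5 in Appendix A, the following hold.*

*(i) For fixed $w>0$, in probability,*
$$\frac1n\log Z_n\to L(w):=\sup_\mu\{wS(\mu)-I(\mu)\},$$
*where the supremum is over all solutions.*

*(ii) If $w>w_\star$, then $\Pi_n$ is not consistent. Under Assumption 4, some neighbourhood of $\vartheta_\star$ has posterior probability tending to zero. Under (E), $d_{\rm TV}\{P_\Pi^{(n)},P_\star^{(n)}\}$ does not tend to zero in probability.*

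*(iii) If some solution has $S(\mu)>S_\star$, then $w_\star<\infty$, and the variational posterior over all product distributions is inconsistent for all sufficiently large $w$.*

Thus the posterior is consistent at every learning rate if and only if no solution outscores the best causal one.

**Remark 1.** The main difficulty in Theorem 2 is the lower bound. A solution is attached to a single $\vartheta$, which has prior mass zero, and it may not persist when $\vartheta$ changes. We show that its paths of length $n$ do persist under changes of size $e^{-\epsilon n}$, for every $\epsilon>0$, with almost no loss of volume.

**Theorem 3.** *Under Assumptions 1 and 2 in Appendix A, the following hold.*

*(i) If Assumption 4 holds, then $w_\star>0$.*

*(ii) If, almost surely, $\int e^{\eta\{s(x,y)-s(X_0^\star,y)\}}P_0(\mathrm dy\mid Y_{<0})\le1$ for all $x$, then $w_\star\ge\eta$. In particular, $w_\star\ge1$ for the log score when $P_\star^{(n)}$ is the true conditional distribution.*

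**Remark 2.** By Theorems 1 and 3(i), under Assumptions 1–4 any $w_n\to0$ with $nw_n\to\infty$ gives merging, with no need to estimate the invertible region. If the filter is invertible on all of $T$, every solution is causal and $w_\star=\infty$. Theorem 1 then gives the merging conclusions of Frazier et al. (2021) without their quadratic expansion.

## 4 A Toy Moving Average Model

Let $Y_t=\varepsilon_t+2\varepsilon_{t-1}$. The $\varepsilon_t$ are independent with mean zero, variance one and density $\psi=\phi e^{q}$, where $\phi$ is the standard normal density. We assume that $q$ is twice continuously differentiable with $|q|,|q'|,|q''|\le\eta$, for a sufficiently small absolute constant $\eta$. The Gaussian case is $q=0$.

The forecast of $Y_t$ has density $\sigma^{-1}\psi\{(y-f_t)/\sigma\}$, where
$$f_{t+1}=b(Y_t-f_t),\qquad \vartheta=(b,\sigma)\in T=[-3,3]\times[e^{-1},e].$$
We use the log score. The model is correctly specified at $\vartheta=(2,1)$.

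As is usual in variational inference, we transform the parameters to the real line, setting $b=3\tanh u$ and $\sigma=\exp(\tanh z)$. The prior on $(u,z,f_1)$ is $N(0,I_3)$. Let $\mathcal Q_G$ be the family of all Gaussian laws for $(u,z,f_1)$, and let $\mathcal Q_{MF}$ be those with independent coordinates.

**Theorem 4.** *In this model $w_\star\in[4/5,1]$, with $w_\star=1$ in the Gaussian case. Set*
$$\kappa=1\ \text{ for the exact posterior},\qquad \kappa=\tfrac43\ \text{ for }\mathcal Q_G,\qquad \kappa=\tfrac32\ \text{ for }\mathcal Q_{MF}.$$
*If $w<\kappa w_\star$, the corresponding posterior is consistent and its predictive merges with $P_\star^{(n)}$. If $w>\kappa w_\star$, it is not consistent.*

The constants have a geometric source. When $|b|>1$, the filter explodes unless $(u,f_1)$ lies within about $|b|^{-n}$ of a random curve. The exact posterior follows this curve at a cost of $n\log|b|$. This is the Jacobian term familiar from non-minimum-phase likelihoods (Lii and Rosenblatt, 1992).

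A Gaussian cannot bend. At best it sits at an inflection point, where it can have length $|b|^{-n/3}$. An axis-aligned Gaussian must instead use a turning point, where it can have length $|b|^{-n/2}$.

**Theorem 5.** *For either $\mathcal Q_G$ or $\mathcal Q_{MF}$, the following hold.*

*(i) Let $\psi$ be Gaussian and $1<w<4/3$. Then the GVP merges with the true conditional distribution $P_0(\cdot\mid Y_{\le n})$, and the exact Gibbs predictive does not.*

*(ii) Let $\psi$ have a nonzero fourth cumulant, and let $w=1$. Then, in probability,*
$$\frac1n\sum_{t=1}^n d_{\rm TV}\{P_\Pi^{(t)},P_0(\cdot\mid Y_{\le t})\}\to0,\qquad \frac1n\sum_{t=1}^n d_{\rm TV}\{P_Q^{(t)},P_\Pi^{(t)}\}\to c_0$$
*for a constant $c_0>0$. The GVP merges with a forecast whose expected log score is strictly below that of the truth.*

Part (ii) concerns ordinary Bayes and ordinary Gaussian variational Bayes, at the global optimum of the evidence lower bound. Exact Bayes finds the non-invertible root and performs optimal nonlinear filtering through its uncertainty about $f_1$. The approximation settles for the invertible root and a linear forecast. This does not contradict Frazier et al. (2021), because their uniform law of large numbers fails here.

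**Remark 3.** For other scores, $w=1$ has no special status. Take the Gaussian case with the continuous ranked probability score, and multiply the data and the range of $\sigma$ by $m$. Then $S_\star=-2m/\sqrt\pi$, while the solution at $(b,\sigma)=(2,m)$ has score $-m/\sqrt\pi$ and information rate $\log2$. Hence $w_\star\le\sqrt\pi\log2/m$. Taking $m=2$ already puts the default $w=1$ above the critical rate.

## 5 A Recurrent Network Example

A single recurrent unit is enough to make the critical rate finite. Let $P_0$ be any stationary ergodic law with $|Y_t|\le1$ and finite differential entropy rate $h$. Consider
$$f_{t+1}=\tanh(\alpha f_t-\gamma Y_t),\qquad P_x=N(\omega f,\sigma^2),$$
with the log score. Suppose that $\gamma,\sigma>0$ on $T$, and that $T$ contains $(\alpha,\gamma,\omega,\sigma)=(a,a/4,4,3/a)$ for some $a\ge3$ with $\log a>3-h$. Assumptions 1 and 5(i)–(iii) hold, because the state is bounded after one step and $Y_1$ has a density.

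**Proposition 1.** *Under Assumptions 2 and 4 in Appendix A,*
$$0<w_\star\le\frac{\log a}{\log a+h-3}.$$

The bound tends to one as $a\to\infty$. So any fixed $w>1$ is above the critical rate once the parameter space is large enough, whatever the data.

## 6 Discussion

Without global invertibility, the Gibbs posterior maximizes $wS-I$ over stationary solutions. The learning rate therefore decides what the posterior converges to. Below $w_\star$, neither the learning rate nor the variational approximation matters to first order. Above $w_\star$, both can matter, and Theorem 5 shows that either predictive can be the better one.

Several questions remain open. We do not treat $w=w_\star$, and ergodicity alone gives no convergence rates. Theorem 2 requires a prior density for the initial state, although Theorem 1 does not. For general models we only bound the variational threshold. Section 4 suggests that its exact value depends on the curvature of the set of parameters that anticipate the data.

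## Appendix A. Theoretical Results

### A.1 Assumptions and Discussion

Let $\mathcal X_0$ be the closure of the range of $\Phi$.

**Assumption 1.** (i) $\Phi$ and $s$ are jointly measurable and continuous in $x$, and $x\mapsto P_x$ is continuous in total variation. (ii) There are measurable $g,V\ge0$ with $s(x,y)\le g(y)-V(x)$ and $\mathbb Eg(Y_0)<\infty$, such that $\{x\in\mathcal X_0:V(x)\le c\}$ is bounded for every $c$.

**Assumption 2.** $S$ has a unique maximizer $\mu_\star$ among causal solutions, and $S_\star>-\infty$. Under $\mu_\star$, the state $X_t^\star$ is a function of $Y_{<t}$.

**Assumption 3.** $\sup_{Q\in\mathcal Q}\mathcal L_n(Q)\ge nw\{S_\star-o_p(1)\}$.

**Assumption 4.** There are an open neighbourhood $U$ of $\vartheta_\star$ in $T$ and continuous random functions $\bar f_t:U\to\mathbb R^k$, given by a fixed measurable function of $Y_{<t}$, such that for every $K$,
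$$\sup_{\vartheta\in U,\ |f_1|\le K}|f_t(\vartheta,f_1)-\bar f_t(\vartheta)|\to0\quad\text{in probability}.$$

**Remark 4.** For a bounded state one can take $V=0$. Assumption 2 is an identification condition. Assumption 4 is a form of continuous invertibility (Wintenberger, 2013), imposed only near $\vartheta_\star$.

Assumption 3 says that the prior and the family can reach the best forecast. It follows from Assumption 4 when $nw\to\infty$, $|s|\le g$ on $\mathcal X_0$, and $\mathcal Q$ contains fixed laws $Q^j$ with the following properties: $\mathrm D(Q^j\|\Pi)<\infty$, $s(\cdot,Y_1)$ is $Q^j$-integrable, and the $\vartheta$-marginals converge to the point mass at $\vartheta_\star$. Indeed, by dominated convergence and Lemma 1(ii), $\limsup_t\mathbb E|s(x_t(\theta),Y_t)-s(X_t^\star,Y_t)|$ is at most $2\mathbb Eg$ and tends to zero as $\vartheta\to\vartheta_\star$.

**Assumption 5.**

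(i) $\Phi$ is twice continuously differentiable in $x$. There is a measurable $M(x,y)\ge1$ that bounds its first two derivatives, and the Lipschitz constant of $s(\cdot,y)$, on the unit ball around $x$. On $\mathcal X_0$, $\log M(x,y)\le C\{1+g(y)+V(x)\}$.

(ii) The mutual information between $Y_0$ and $Y_{<0}$ is finite.

(iii) If $\vartheta$ is the parameter of a non-causal ergodic solution, there is an $m$ such that, for every fixed $f_1$, the law of $f_{m+1}(\vartheta,f_1)$ under $P_0$ is absolutely continuous.

(iv) $\Pi$ has a Lebesgue density that is bounded below by a positive constant on each compact subset of $\mathcal X$.

Part (iii) says that the data eventually move the state in every direction.

### A.2 Preliminary Results

Definition (1) makes sense for any law $\nu$ of $(X_t,Y_t)_{t\in\mathbb Z}$ whose $Y$-marginal is bounded by a multiple of $P_0$, whether or not it is stationary.

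**Lemma 1.** *Let Assumption 1 hold.*

*(i) The ergodic components of a solution are solutions with constant $\vartheta$. Both $S$ and $I$ are the averages of their values on the components.*

*(ii) Under Assumption 4, an ergodic solution with $\vartheta\in U$ has $f_t=\bar f_t(\vartheta)$ and is causal.*

*(iii) Let $\nu_n\to\nu$ weakly, with $Y$-marginals at most $CP_0$. Then $\int H\,\mathrm d\nu_n\to\int H\,\mathrm d\nu$ for every bounded measurable $H$ that is continuous in the $x$-path. Moreover, $S(\nu)\ge\limsup S(\nu_n)$ and $I(\nu)\le\liminf I(\nu_n)$.*

Next, let $Q_n$ be data-dependent distributions. Let $A_n$ be events determined by $Y$, with probabilities bounded away from zero, on which $\int S_n\,\mathrm dQ_n\ge-Cn$. Draw $Y$ from $P_0(\cdot\mid A_n)$, then $\theta$ from $Q_n$, and independently $\tau$ uniformly from $\{1,\dots,n\}$. Let $\nu_n$ be the law of $(x_{\tau+t}(\theta),Y_{\tau+t})_{t\in\mathbb Z}$, with $x_t=\theta$ for $t\le0$. A *limit law* is a subsequential weak limit of $\nu_n$.

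**Lemma 2.** *Under Assumption 1, $(\nu_n)$ is tight. Every limit law $\mu$ is a solution and, along its subsequence,*
$$S(\mu)\ge\limsup\frac1n\mathbb E\Big[\int S_n\,\mathrm dQ_n\,\Big|\,A_n\Big],\qquad I(\mu)\le\liminf\frac1n\mathbb E\big[\mathrm D(Q_n\|\Pi)\mid A_n\big].$$
*Under Assumption 2 as well, every consistent sequence satisfies*
$$\int S_n\,\mathrm dQ_n\le n\{S_\star+o_p(1)\}. \tag{2}$$

**Lemma 3.** *Let Assumptions 1 and 5(i)–(iii) hold. Let $\mu$ be an ergodic solution with parameter $\vartheta$, $S(\mu)>-\infty$ and $0<I(\mu)<\infty$. Suppose that the prior density is bounded below near $\{\vartheta\}\times K$ for every compact $K$. Then*
$$n^{-1}\log Z_n\ge wS(\mu)-I(\mu)-o_p(1).$$

The last two lemmas concern the model of Section 4. For $|b|\ne1$, the recursion has the stationary solution
$$\bar f_t(b)=b\sum_{j\ge0}(-b)^jY_{t-1-j}\quad(|b|<1),\qquad \bar f_t(b)=\sum_{j\ge0}(-1/b)^jY_{t+j}\quad(|b|>1).$$
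Denote it by $\mu_\vartheta$ and put $S(\vartheta)=S(\mu_\vartheta)$. Let $\bar e_t=Y_t-\bar f_t(b)$. For $|3\tanh u|>1$, let $G(u)=\bar f_1(3\tanh u)$.

**Lemma 4.** *The ergodic solutions with finite score are the $\mu_\vartheta$ with $|b|\neq 1$, and $I(\mu_\vartheta)=\log^+|b|$. Assumptions 1–4 and 5(i)–(iii) hold for fixed $w$ and either family. The differential entropy rate of $Y$ is $h_Y=\log2-S(2,1)$.*

**Lemma 5.** *Let $r=3$ for $\mathcal Q_G$ and $r=2$ for $\mathcal Q_{MF}$.*

*(i) On any open interval in its domain, $G^{(r-1)}$ has a zero with positive probability.*

*(ii) $\mathrm D(\widehat Q_n\|\Pi)\ge(1+1/r)\,n\int\log^+|b|\,\mathrm d\widehat Q_n-o_p(n)$.*

### A.3 Proofs of Lemmas

**Proof of Lemma 1.** (i) The $Y$-marginals of the components are stationary and average to the ergodic law $P_0$, so they equal $P_0$. The coordinate $\vartheta$ is shift-invariant, hence constant on each component. By the ergodic theorem, the component is determined by $(X_{<0},Y_{<0})$. The conditional law in (1) is therefore the same under $\mu$ as under its component.

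(ii) Since $f_1$ is tight, $f_t-\bar f_t(\vartheta)\to0$ in probability. This difference is stationary, so it is zero. Thus $X_{\le0}$ is a function of $Y_{<0}$, and $I=0$.

(iii) Choose a compact set $K$ of $x$-paths with mass at least $1-\epsilon$ under every $\nu_n$. By Lusin's theorem, $y\mapsto H(\cdot,y)\in C(K)$ is continuous on a closed set of $P_0$-mass at least $1-\epsilon$. By Tietze's theorem, $H$ agrees on the product of these sets with a continuous function having the same bound. Letting $\epsilon\to0$ gives the first claim.

Apply this claim to truncations of $g$ and of $g-s\ge0$. Since $g$ is uniformly integrable under the $\nu_n$, the claim for $S$ follows.

Finally, $I(\nu)=\mathrm D(\nu'\|\nu'')$. Here $\nu'$ is the law of $(X_{\le0},Y_{\le0})$, and $\nu''$ is obtained from it by redrawing $Y_0$ from $P_0(\cdot\mid Y_{<0})$. Integrating a bounded continuous function against this kernel leaves it continuous in $x$. Hence $\nu_n''\to\nu''$ weakly by the first claim. Joint lower semicontinuity of $\mathrm D$ gives the claim for $I$. This representation also shows that $I$ is convex. ∎

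**Proof of Lemma 2.** The $Y$-marginal of $\nu_n$ is at most $P_0/P_0(A_n)$. Assumption 1(ii) then bounds the mean of $V(x_\tau)$. Also $x_\tau\in\mathcal X_0$ unless $\tau=1$, so $x_\tau$ is tight. The law $\nu_n$ differs from its shift by at most $1/n$ in total variation. Hence $(\nu_n)$ is tight and every limit $\mu$ is stationary.

The $Y$-marginal of $\mu$ is stationary and at most $CP_0$, so it equals $P_0$. Lemma 1(iii), applied to $H=|x_1-\Phi(x_0,y_0)|\wedge1$, shows that $\mu$ is a solution. The same lemma gives the bound on $S(\mu)$.

Let $\mathbb P_n$ be the joint law of $(\theta,Y)$ in the construction. By the chain rule,
$$\begin{aligned}\mathbb E[\mathrm D(Q_n\|\Pi)\mid A_n]-\log P_0(A_n)&=\mathrm D(\mathbb P_n\|\Pi\otimes P_0)\\&\ge\sum_{t=1}^n\mathbb E_{\mathbb P_n}\mathrm D\big\{\mathbb P_n(Y_t\in\cdot\mid\theta,Y_{<t})\,\big\|\,P_0(Y_t\in\cdot\mid Y_{<t})\big\}.\end{aligned}$$
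The path $x_{\le t}$ is a function of $(\theta,Y_{<t})$. By Jensen's inequality, the $t$th term is therefore at least the value of $I$ at the law of the process shifted by $t$. By convexity the sum is at least $nI(\nu_n)$. Lemma 1(iii) gives the bound on $I(\mu)$.

Suppose that (2) fails. Along a subsequence, take $A_n=\{\int S_n\,\mathrm dQ_n\ge n(S_\star+\epsilon)\}$. Any limit law has $S(\mu)\ge S_\star+\epsilon$. But consistency and Lemma 1(iii), with $H=|x_0-X_0^\star|\wedge1$, give $\mu=\mu_\star$. This is a contradiction. ∎

**Proof of Lemma 3.** For a path $\mathbf f=(f_1,\dots,f_n)\in\mathbb R^{kn}$, define
$$\Psi_\vartheta(\mathbf f)=\big(f_{t+1}-F(\vartheta,f_t,Y_t)\big)_{t<n}.$$
Its zeros are the paths of the filter. Its derivative $\Gamma$ acts by $(\Gamma\zeta)_t=\zeta_{t+1}-J_t\zeta_t$, where $J_t=\partial_fF(\vartheta,f_t,Y_t)$. In particular, $\Gamma$ is always surjective.

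Put $M_t=M(X_t,Y_t)$. Since $S(\mu)>-\infty$, we have $\mathbb E_\mu V(X_0)<\infty$. Thus $\mathbb E_\mu\log M_0<\infty$ and $\max_{t\le n}M_t=e^{o_p(n)}$.

**Part 1: under $\mu$, $\Gamma$ has a right inverse of norm at most $e^{o_p(n)}$.**

Consider stationary ergodic matrices $A_t$ with $\mathbb E\log^+\|A_0\|<\infty$ and top Lyapunov exponent at most zero. They satisfy
$$\max_{1\le s\le t\le n}\log^+\|A_t\cdots A_s\|=o_p(n). \tag{3}$$
To see this, choose $m$ with $\mathbb E\log^+\|A_m\cdots A_1\|\le\delta m$, and cut $\{1,\dots,n\}$ into blocks of length $m$. The left side of (3) is at most the sum of the $\log^+$ norms of the block products, plus $2m\max_{t\le n}\log^+\|A_t\|$. The first term has mean at most $\delta n$, and the second is $o_p(n)$.

By the one-sided multiplicative ergodic theorem (Ruelle, 1979), the vectors with nonpositive forward exponent form stationary subspaces $E_t$. They satisfy $J_tE_t\subset E_{t+1}$, and their dimension is the number of nonpositive exponents. In orthonormal bases adapted to $E_t\oplus E_t^\perp$,
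$$J_t=\begin{pmatrix}A_t&B_t\\0&C_t\end{pmatrix}.$$

The top exponent of a block triangular product is the largest top exponent of its diagonal blocks. This follows by expanding the off-diagonal block and applying (3) after rescaling. Applied to exterior powers, this fact shows that the exponents of $J$ are those of $A$ together with those of $C$. Hence all exponents of $C$ are positive.

It follows that $\mathbb E\log|\det C_0|$ is finite and $\mathbb E\log^+\|C_0^{-1}\|<\infty$. So (3) applies both to forward products of the $A_t$ and to backward products of the $C_t^{-1}$.

To solve $\Gamma\zeta=y$, solve for the $E^\perp$ components backward from the value zero at time $n$. Then solve for the $E$ components forward from the value zero at time $1$. This linear solution operator has norm at most $n^2e^{o_p(n)}$.

**Part 2: the volume of good initial values.**

Fix $\epsilon,\delta>0$ and put $N=e^{\epsilon n/10}$. Let $\mathcal G_n=\mathcal G_n(Y_{1:n})$ be the set of initial values $f$ with $|f|\le K$ whose path at $\vartheta$ satisfies three conditions:

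- $S_n\ge n\{S(\mu)-\epsilon\}$;
- $M(x_t,Y_t)\le N$ for all $t\le n$;
- $\Gamma$ has a right inverse of norm at most $N$.

By Part 1 and the ergodic theorem, $\mu(f_1\in\mathcal G_n)\ge1-\delta$ for large $K$ and $n$.

Given $(X_{\le1},Y_{\le0})$, the law of $Y_{1:n}$ under $\mu$ has density
$$\Lambda_n=\exp\Big(i_n+\sum_{t=1}^nj_t\Big)$$
with respect to its marginal law. Here $j_t$ is the log density ratio in (1) at time $t$. The term $i_n$ is the log density of $P_0(Y_{1:n}\in\cdot\mid Y_{\le0})$ with respect to the marginal law.

Writing $\mathrm{MI}$ for mutual information, Assumption 5(ii) gives
$$\mathbb Ei_n=\sum_{t=1}^n\{\mathrm{MI}(Y_t;Y_{<t})-\mathrm{MI}(Y_t;Y_{1:t-1})\}=o(n).$$
The negative part of $i_n$ has bounded mean, so $i_n=o_p(n)$. By the ergodic theorem, $n^{-1}\log\Lambda_n\to I(\mu)$ in probability.

The existence of $\Lambda_m$ shows that the law of $(f_1,Y_{1:m})$ is absolutely continuous with respect to the product of its marginals. By Assumption 5(iii), $f_{m+1}$ has a density. By stationarity, $f_1$ has a density $\rho$. For every measurable $H\ge0$,
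$$\mathbb E_\mu\frac{H(f_1,Y_{1:n})}{\rho(f_1)\Lambda_n}\le\mathbb E\int H(f,Y_{1:n})\,\mathrm df .$$
Take $H$ to be the indicator that $f\in\mathcal G_n$ and $\mathrm{Leb}(\mathcal G_n)\le e^{-n\{I(\mu)+\epsilon\}}$. The right side is then at most $e^{-n\{I(\mu)+\epsilon\}}$. Also $\rho(f_1)\Lambda_n\le e^{n\{I(\mu)+\epsilon/2\}}$ with probability tending to one. Thus $\mu(H=1)\to0$, and for large $n$,
$$P_0\big[\mathrm{Leb}(\mathcal G_n)>e^{-n\{I(\mu)+\epsilon\}}\big]\ge1-2\delta. \tag{4}$$

**Part 3: changing the parameter.**

Let $\vartheta'\in T$ satisfy $|\vartheta'-\vartheta|\le e^{-\epsilon n}$, and put $\vartheta_\lambda=\vartheta+\lambda(\vartheta'-\vartheta)$ for $0\le\lambda\le1$. On $\mathbb R^{kn}$, consider the continuously differentiable vector field
$$\xi(\lambda,\mathbf f)=-\Gamma^+\,\partial_\lambda\Psi_{\vartheta_\lambda}(\mathbf f),\qquad \Gamma^+=\Gamma^\top(\Gamma\Gamma^\top)^{-1},$$
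where $\Gamma$ is evaluated at $(\vartheta_\lambda,\mathbf f)$. Its flow keeps $\Psi_{\vartheta_\lambda}(\mathbf f)$ constant. It therefore carries paths at $\vartheta$ to paths at $\vartheta'$.

Within distance $e^{-\epsilon n/2}$ of a path started in $\mathcal G_n$, the matrix $\Gamma$ changes by at most $CNe^{-\epsilon n/2}\le1/(2N)$. In this region $\|\Gamma^+\|\le2N$, and the derivative of $\Gamma^+$ has norm at most $CN^3$. Hence
$$|\xi|\le C\sqrt n\,N^2e^{-\epsilon n},\qquad|\operatorname{div}\xi|\le Cn^{3/2}N^4e^{-\epsilon n}.$$
The flow therefore stays in the region until $\lambda=1$ and changes $S_n$ by $o(1)$. By Liouville's formula, its Jacobian determinant is $1+o(1)$.

The change of coordinates $\mathbf f\mapsto(f_1,\Psi_{\vartheta_\lambda}(\mathbf f))$ is triangular with determinant one. In these coordinates the flow fixes the second component. So the induced injective map on initial values also has Jacobian determinant $1+o(1)$.

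Consequently, for every such $\vartheta'$, a set of initial values of volume at least $\mathrm{Leb}(\mathcal G_n)/2$ has $S_n\ge n\{S(\mu)-\epsilon\}-1$. Integrating over $\vartheta'$ and using (4), with probability at least $1-2\delta$,
$$\log Z_n\ge n\{wS(\mu)-I(\mu)-(w+1+p)\epsilon\}-C.$$
Since $\epsilon$ and $\delta$ are arbitrary, the result follows. ∎

**Proof of Lemma 4.** Two solutions with the same $b$ differ by a multiple of $(-b)^t$. So the stationary solution is unique when $|b|\ne1$.

Let $|b|=1$. A finite score would give square-integrable stationary residuals with $Y_t=e_t+be_{t-1}$. Then $\sum_{t=1}^n(-b)^tY_t$ would telescope and have bounded variance. Its variance is $n(5-4b)+O(1)$, so no such solution exists.

For $|b|<1$, clearly $I=0$. For $|b|>1$, the variables $(X_{\le0},Y_{<0})$ generate the same $\sigma$-field as $\bar e_{<0}$. Hence $I=h_Y-h_{\bar e}$, the difference of the entropy rates.

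Given $\bar e_n$, the map from $\bar e_{0:n-1}$ to $Y_{1:n}$ is affine with determinant $b^n$. Writing $\mathsf h$ for differential entropy,
$$\mathsf h(Y_{1:n}\mid\bar e_n)=\mathsf h(\bar e_{0:n-1}\mid\bar e_n)+n\log|b|.$$
The variable $\bar e_n=\bar f_{n+1}/b$ is a function of $Y_{>n}$. So the left side lies between $nh_Y$ and $\mathsf h(Y_{1:n})$, where $h_Y\ge\mathsf h(\varepsilon_0)$ is finite. Dividing by $n$ gives $I=\log|b|$. At $b=2$ we have $\bar e=\varepsilon$, which gives the formula for $h_Y$.

The variance $v(b)$ of $\bar e_0$ is
$$v(b)=4+\frac{(1-2b)^2}{1-b^2}\quad(|b|<1),\qquad v(b)=\frac{v(1/b)}{b^2}\quad(|b|>1),$$
and
$$S(\vartheta)=-\tfrac12\log(2\pi\sigma^2)-\frac{v(b)}{2\sigma^2}+\mathbb Eq(\bar e_0/\sigma). \tag{5}$$
On $|b|<1$, the first two terms of (5) have a unique nondegenerate maximum at $(1/2,2)$, and they tend to $-\infty$ as $|b|\to1$. The last term is bounded by $\eta$, and its first two derivatives are $O(\eta)$ near that maximum. So Assumption 2 holds for small $\eta$.

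Assumption 1 holds with $g=C(1+y^2)$ and $V=cf^2$. Assumption 4 holds with $U=\{|b|<3/4\}$. Assumption 5(i)–(iii) holds because $F$ is a polynomial, $(\log\psi)'$ grows linearly, $h_Y$ is finite and $Y_1$ has a density.

For Assumption 3, take independent coordinates $u\sim N(u_\star,n^{-2})$, $z\sim N(z_\star,n^{-2})$ and $f_1\sim N(0,1)$. The divergence from the prior is $O(\log n)$. When $u$ and $z$ are within $n^{2/3}$ standard deviations of their means, the expected score given $(u,z)$ is $n\{S_\star+o_p(1)\}$, uniformly, by the ergodic theorem. The remaining event has probability at most $e^{-cn^{4/3}}$. Its contribution is negligible because
$$|S_n(\theta)|\le C\,10^n\Big(1+f_1^2+\sum_{t\le n}Y_t^2\Big). \tag{6}$$
∎

**Proof of Lemma 5.** (i) With $a=1/(3\tanh u)$,
$$G(u)=2\varepsilon_0+(1-2a)\sum_{j\ge0}(-a)^j\varepsilon_{j+1}.$$
The coefficients of $\varepsilon_1,\varepsilon_2,\varepsilon_3$, together with the constants, span the cubic polynomials in $a$. Also $\mathrm da/\mathrm du\ne0$. Given the other innovations, the map
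$$(\varepsilon_1,\varepsilon_2,\varepsilon_3)\mapsto(G',G'',G''')(u)$$
is therefore an affine bijection, and it depends smoothly on $u$.

We can thus give $G^{(r-1)}$ a simple zero at any chosen point. This zero persists on an open set of $(\varepsilon_1,\varepsilon_2,\varepsilon_3)$. Since $\psi>0$, this proves (i).

(ii) The triples for which two of $G',G'',G'''$ vanish at a common $u$ form smooth images of two-dimensional sets. Almost surely, then, no two of these derivatives have a common zero. Similarly, $\mathrm d\bar f_1/\mathrm db\ne0$ at $b=\pm3$ almost surely, which gives $|G''(u)|\ge ce^{-2|u|}$ for large $|u|$.

Fix $\delta\in(0,1)$. It follows that $\{u:|b|\ge1+\delta\}$ is covered by finitely many intervals, on each of which
$$|G^{(j)}(u)|\ge ce^{-2|u|}\quad\text{for one }j\in\{r-1,r\}. \tag{7}$$
From here on, constants may depend on $\delta$ and on the realization of $G$, but not on $n$.

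Write $Q=\widehat Q_n$. By Assumptions 1 and 3, with probability tending to one,
$$\mathrm D(Q\|\Pi)\le Cn,\qquad\int f_n^2\,\mathrm dQ\le Cn.$$
The first bound implies $\int u^2\,\mathrm dQ\le Cn$. Also, $\sup_{|b|\ge1+\delta}|\bar f_n(b)|\le n$ with probability tending to one. We work on these events.

Choose $\beta$ with $Q(|b|\ge\beta)=\delta$, so that
$$\int\log^+|b|\,\mathrm dQ\le\log^+\beta+\delta\log3. \tag{8}$$
Suppose that $\beta\ge1+\delta$, and put $\epsilon_n=2n\beta^{-(n-1)}$. We have
$$f_n-\bar f_n(b)=(-b)^{n-1}\{f_1-G(u)\}.$$
By Markov's inequality, for large $n$ the set
$$\{|b|\ge1+\delta,\ \ |u|\le n^{2/3},\ \ |f_1-G(u)|\le\epsilon_n\}$$
has $Q$-mass at least $\delta/2$.

Under $Q$, let $u$ have standard deviation $s_u$, and write $f_1\mid u\sim N(\ell(u),s_f^2)$. The function $\ell$ is affine, and it is constant for $\mathcal Q_{MF}$. The mass bound forces $s_f\le C\epsilon_n$. Hence the set
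$$\{u:\ |b|\ge1+\delta,\ \ |u|\le n^{2/3},\ \ |G(u)-\ell(u)|\le C\epsilon_n\}$$
has $Q$-mass at least $\delta/4$.

We now use the standard sublevel set bound: if $|H^{(j)}|\ge\gamma$ on an interval, then the part of that interval where $|H|\le\epsilon$ has length at most $C_j(\epsilon/\gamma)^{1/j}$ (see Carbery et al., 1999). The derivatives of $\ell$ of the orders in (7) vanish. So the last set has length at most $Ce^{2n^{2/3}}\epsilon_n^{1/r}$, and $s_u$ obeys a bound of the same form. Therefore
$$\mathrm D(Q\|\Pi)\ge\log\frac1{s_us_f}-1\ge(1+1/r)\,n\log\beta-Cn^{2/3}.$$
Combine this with (8). If instead $\beta<1+\delta$, the right side of (8) is at most $3\delta$. Letting $\delta\to0$ proves (ii). ∎

### A.4 Proofs of the Results in Sections 3–5

**Proof of Theorem 1.** Let $Q_n$ be $\widehat Q_n$ or $\Pi_n$. By Assumption 3, there are $\epsilon_n\to0$ such that
$$A_n=\{\mathcal L_n(Q_n)\ge nw_n(S_\star-\epsilon_n)\}$$
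has probability tending to one. Put $\bar w=\limsup w_n$. By Lemma 2, every limit law satisfies
$$S(\mu)\ge S_\star,\qquad I(\mu)\le\bar w\{S(\mu)-S_\star\}.$$
If $S(\mu)>S_\star$, this contradicts $\bar w<w_\star$. So $S(\mu)=S_\star$ and $I(\mu)=0$, and Assumption 2 gives $\mu=\mu_\star$. Lemma 1(iii), with $H=|x_0-X_0^\star|\wedge1$, now gives consistency.

For merging, draw $\theta\sim Q_n$ and an independent $\tau$ uniform on $\{1,\dots,\lfloor n/2\rfloor\}$. Consistency implies that $\vartheta\to\vartheta_\star$ in probability and that $f_\tau$ is tight.

On $\{\vartheta\in U,\ |f_\tau|\le K\}$, the difference $|f_{n+1}(\theta)-\bar f_{n+1}(\vartheta)|$ is bounded by the supremum in Assumption 4 for the filter started at time $\tau$. At least $n/2$ steps have elapsed since $\tau$, so this supremum tends to zero in probability by stationarity. Continuity and stationarity of $\bar f_t$, with Lemma 1(ii), then give $x_{n+1}(\theta)-X_{n+1}^\star\to0$ in probability.

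Since $X_{n+1}^\star$ is tight and $P_x$ is continuous, $\int d_{\rm TV}\{P_\theta^{(n)},P_\star^{(n)}\}\,\mathrm dQ_n\to0$ in probability. Convexity and the triangle inequality finish the proof. ∎

**Proof of Theorem 2.** (i) Suppose that $A_n=\{\log Z_n\ge n(L(w)+\epsilon)\}$ has probability bounded away from zero along a subsequence. Lemma 2 with $Q_n=\Pi_n$ gives a solution with $wS-I\ge L(w)+\epsilon$, which is impossible. This upper bound holds for every prior.

For the lower bound, Lemma 1(i) allows us to take the supremum over ergodic solutions. Assumption 3 covers the causal ones, and Lemma 3 covers the others.

(ii) By Definition 1, $w>w_\star$ is equivalent to $L(w)>wS_\star$. Since $w\int S_n\,\mathrm d\Pi_n\ge\log Z_n$, part (i) shows that (2) fails. So $\Pi_n$ is not consistent.

By part (i) and Lemma 2, every limit law of $\Pi_n$ attains $L(w)$. Hence so do almost all of its ergodic components. Such components are not causal, so under Assumption 4 they have $\vartheta\notin U$. Every closed neighbourhood of $\vartheta_\star$ inside $U$ therefore has vanishing posterior probability.

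For the last claim, write
$$\log Z_n=\sum_{t=1}^n\log\int e^{ws(x_t(\theta),Y_t)}\,\mathrm d\Pi_{t-1}(\theta).$$
Suppose that the predictive merges with $P_\star^{(n)}$. Shift time $t$ to zero and pass to almost surely convergent subsequences. Condition (E) then shows that the $t$th term minus $ws(X_t^\star,Y_t)$ tends to zero in probability. This difference is at most $w\{g(Y_t)-s(X_t^\star,Y_t)\}$, which is stationary and integrable. Hence $\log Z_n\le n\{wS_\star+o_p(1)\}$, contradicting (i).

(iii) Take an ergodic solution with $S(\mu)>S_\star$, and put $d=p+k$. Let $Q$ be uniform on a cube in $\mathcal X$ that contains $X_1$ and has side $(nd\prod_{t\le n}M_t)^{-1}$. By induction on $t$, $|S_n(\theta)-S_n(X_1)|\le1$ on this cube. Therefore
$$\mathcal L_n(Q)\ge n\{wS(\mu)-d\,\mathbb E_\mu\log M_0-o_p(1)\}.$$
For large $w$, the constant on the right exceeds $wS_\star$. The upper bound in (i) then gives $L(w)>wS_\star$, so $w_\star<\infty$. Since $Q$ is a product distribution, $\widehat Q_n$ violates (2). ∎

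**Proof of Theorem 3.** (i) Let $\mathcal K$ be the set of solutions with $S\ge S_\star$ and $\vartheta\notin U$ almost surely. It is tight by Assumption 1(ii) and closed by Lemma 1(iii). By Assumption 2, $I>0$ on $\mathcal K$. Lower semicontinuity then gives $I\ge c>0$ on $\mathcal K$.

By Lemma 1(i), the infimum defining $w_\star$ may be taken over ergodic solutions. By Lemma 1(ii), those with $S>S_\star$ lie in $\mathcal K$. Since $S\le\mathbb Eg$, the infimum is positive.

(ii) Apply the Donsker–Varadhan inequality to $\eta\{s(X_0,Y_0)-s(X_0^\star,Y_0)\}$, conditionally on $(X_{\le0},Y_{<0})$. This gives $\eta\{S(\mu)-S_\star\}\le I(\mu)$ for every solution. ∎

**Proof of Theorem 4.** For $|b|>1$, put $\Delta(b)=\frac12\log\{v(1/b)/4\}$. This is nonnegative and tends to infinity as $|b|\downarrow1$. By (5),
$$S(\vartheta)-S_\star\le\log|b|-\Delta(b)+2\sup|q|.$$
For small $\eta$ the right side is at most $\frac54\log|b|$, so $w_\star\ge4/5$. When $q=0$ it is at most $\log|b|$, so $w_\star\ge1$. Conversely, the log score is proper, so $S_\star\le-h_Y=S(2,1)-\log2$. This gives $w_\star\le1$.

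The prior density is positive and continuous in the interior of $\mathcal X$. By continuity, the supremum $L(w)$ is approached at interior parameters. So Lemma 3 supplies the lower bound in Theorem 2(i), and Theorems 1 and 2(ii) settle the exact posterior.

For the variational families, $\kappa=1+1/r$. Let $w<\kappa w_\star$. By Assumption 3 and Lemmas 2, 4 and 5(ii), every limit law satisfies
$$wS(\mu)-\kappa I(\mu)\ge wS_\star.$$
The proof of Theorem 1 now applies with $\bar w=w/\kappa$.

Let $w>\kappa w_\star$. There are $z_0$, $\epsilon>0$ and an open interval of values of $u$, with $|b|>1$, on which
$$wS(\vartheta)-\kappa(\log|b|+\epsilon)\ge wS_\star+\epsilon.$$
By Lemma 5(i), with positive probability this interval contains a zero $u_0$ of $G^{(r-1)}$. Let $\ell$ be the tangent to $G$ at $u_0$. Then $G(u)-\ell(u)=O(|u-u_0|^r)$, and $\ell$ is constant when $r=2$.

Let $\vartheta_0=(b_0,\sigma_0)$ correspond to $(u_0,z_0)$, and put $s_u=(|b_0|e^\epsilon)^{-n/r}$. Define a member $Q$ of the family by
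$$u\sim N(u_0,s_u^2),\qquad f_1\mid u\sim N(\ell(u),s_u^{2r}),\qquad z\sim N(z_0,n^{-2})\ \text{independently}.$$
Then $\mathrm D(Q\|\Pi)=\kappa n(\log|b_0|+\epsilon)+O(\log n)$.

When the three standardized coordinates are at most $n^{2/3}$ in size, $\max_{t\le n}|f_t-\bar f_t(b)|$ is exponentially small. On this event $S_n/n\to S(\vartheta_0)$ uniformly. The complement is negligible by (6). So, with probability bounded away from zero,
$$\mathcal L_n(\widehat Q_n)\ge n(wS_\star+\epsilon/2).$$
Thus $\widehat Q_n$ violates (2). ∎

**Proof of Theorem 5.** In both parts $w<4w_\star/3$, so the GVP merges with $P_\star^{(n)}$ by Theorem 4.

(i) In the Gaussian case, $P_\star^{(n)}=N(\bar f_{n+1}(1/2),4)$ is the true conditional distribution.

As in the proof of Theorem 2(ii), the exact posterior concentrates on the maximizers of $wS(\vartheta)-\log^+|b|$. Since $w>1$, these have $|b|>1$ and $\sigma^2=v(b)$. There are finitely many, because the profile in $b$ is analytic and nonconstant, and the criterion tends to $-\infty$ as $|b|\downarrow1$.

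Fix $\vartheta$ near a maximizer, and put $a=1/b$ and $\zeta=f_{n+1}-\bar f_{n+1}(b)$. The residual at time $n+1-j$ is $\bar e_{n+1-j}-(-a)^j\zeta$. Given $\vartheta$, the posterior of $\zeta$ is therefore normal. Uniformly in such $\vartheta$, its mean and variance are
$$(b^2-1)\sum_{j\ge1}(-a)^j\bar e_{n+1-j}+o_p(1)\qquad\text{and}\qquad\frac{\sigma^2(b^2-1)}w+o(1).$$
Now use $\bar f_{n+1}(b)=b\bar e_n$ and $Y_t=\bar e_t+b\bar e_{t-1}$. Up to $o_p(1)$ in total variation, the predictive given $\vartheta$ is
$$N\big(\bar f_{n+1}(a),\ \sigma^2\{1+(b^2-1)/w\}\big).$$

At a maximizer with $b\ne2$, this mean differs almost surely from $\bar f_{n+1}(1/2)$. At a maximizer with $b=2$, the variance would be $1+3/w<4$. So the exact predictive is asymptotically a finite normal mixture, none of whose components equals $P_\star^{(n)}$.

Finite normal mixtures are identifiable. The minimum over mixture weights of the distance to $P_\star^{(n)}$ is therefore positive. By stationarity its law does not depend on $n$, so merging fails.

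(ii) Let $p_t$ be the density of $P_0(\cdot\mid Y_{<t})$, and let $\hat p_t$ be that of $P_\Pi^{(t-1)}$. Lemma 3 at $\vartheta=(2,1)$, together with Lemma 4, gives
$$\sum_{t=1}^n\log\hat p_t(Y_t)=\log Z_n\ge-nh_Y-o_p(n)=\sum_{t=1}^n\log p_t(Y_t)-o_p(n).$$
Put $\alpha_t=\int\sqrt{\hat p_tp_t}$. The product $\prod_{t\le n}\alpha_t^{-1}\{\hat p_t(Y_t)/p_t(Y_t)\}^{1/2}$ has mean one. By Markov's inequality, $-\sum_{t\le n}\log\alpha_t=o_p(n)$. Since $d_{\rm TV}^2\le-2\log\alpha_t$, the first limit follows.

The second limit then holds with $c_0=\mathbb E\,d_{\rm TV}\{P_\star^{(0)},P_0(\cdot\mid Y_{\le0})\}$, by the ergodic theorem.

If $c_0=0$, the residuals $\bar e_t$ at $b_\star$ would be independent. But $\bar e_t=\sum_{j\ge0}\gamma_j\varepsilon_{t-j}$, with $\gamma_0=1$ and $\gamma_1=2-b_\star\ne0$. Hence
$$\operatorname{cum}(\bar e_0,\bar e_0,\bar e_1,\bar e_1)=\operatorname{cum}_4(\varepsilon_0)\sum_{j\ge0}\gamma_j^2\gamma_{j+1}^2\ne0.$$
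So $c_0>0$. Strict propriety of the log score then gives $S_\star<-h_Y$. ∎

**Proof of Proposition 1.** Positivity is Theorem 3(i). At the stated parameter $\vartheta$, the recursion can be written
$$f_t=Y_t/4+a^{-1}\operatorname{artanh}f_{t+1}.$$
For $a\ge3$, the right side is a contraction of $[-1/2,1/2]$ into itself. Backward iteration gives an ergodic solution $\mu$ with $|4f_t-Y_t|\le3/a$. Thus $S(\mu)\ge\log a-3$, while $S_\star\le-h$.

Now take the prior that fixes this $\vartheta$ and gives $f_1$ a standard normal law. Since $|\partial_fF|\le a$, moving the initial value of the solution by at most $a^{-n}/n$ changes $S_n$ by $O(1)$. Hence
$$\log Z_n\ge n\{wS(\mu)-\log a-o_p(1)\}.$$
The upper bound in Theorem 2(i) holds for every prior, so $L(w)\ge wS(\mu)-\log a$. This exceeds $wS_\star$ whenever $w>\log a/(\log a+h-3)$. ∎
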